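# A Sharp Memory Threshold for Debiased Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory efficient online meta learner turns a small state into a regularizer, fits the current task under that regularizer, and discards the task. The regularizer is meant to remove the pull of the current task. We ask how much state this takes. Suppose that $n$ smooth, strongly convex tasks recur cyclically, and that the state has as many bits as $m$ model vectors at the target accuracy $\varepsilon$. For $1<m<n-1$, and dimension at least $\log\log(1/\varepsilon)$, the optimal number of rounds needed to find the joint minimizer as $\varepsilon\to0$ is

$$\Theta\!\left(\frac{(n-1-m)^2}{m}\cdot\frac{\log^2(1/\varepsilon)}{\log n\,\log(1+\alpha)}\right),$$

where $\alpha$ bounds the curvature of the regularizer. For $m>n-1$ it is proportional to $\log(1/\varepsilon)$. A state of fixed size can therefore remove the bias, but linear convergence requires one vector for every task except one. The lower bound is information theoretic and covers nonlinear, time-varying and randomized learners.

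## 1. Introduction

In online meta learning (Finn et al., 2019), tasks arrive one at a time, and the learner maintains a meta model that should adapt well to all of them. The direct solution stores every task and minimizes the accumulated loss. Acar, Zhu & Saligrama (2021) replace this store by a state of fixed size. Their method, MOML, builds a regularizer from the state, fits the current task under it, and updates the state from the fit. The regularizer is designed to *debias* the fit, moving it from the minimizer of the current task toward the minimizer of all tasks.

Besides regret bounds, they show that a limit of the MOML iterates is stationary for the average loss. They leave the existence of this limit as an assumption. We observe that on recurring tasks the limit can exist only if it is stationary for every task separately, in which case there is no bias to remove. This raises a question about the design itself. *Can any learner of this kind remove the bias with a state that does not grow with the number of tasks, and how quickly?*

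**The Price of a Fixed-Size State.** It can, but its optimal error after $T$ rounds is $\exp(-\Theta(\sqrt T))$. A learner with enough state achieves $\exp(-\Theta(T))$. To hold the fit of a task at the joint minimizer, the regularizer must cancel that task's gradient there. A learner that forgets this gradient has to relearn it a few digits at a time. It has to do so again for each new digit of the joint minimizer.

**Our Contributions.**

- We prove that linear convergence has a sharp threshold at $(n-1)\,d\log_2(1/\varepsilon)$ bits of state, where $d$ is the dimension. The leading constant is exact.
- Below the threshold we determine the number of rounds as $\varepsilon\to0$, up to factors depending only on the smoothness and strong convexity constants. We do this both for a cyclic stream and for a learner that chooses its next task.
- We give a matching algorithm, which works with any state slightly larger than one model vector.

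### 1.1. Related Work

**Debiasing.** FedDyn (Acar, Zhang et al., 2021), FedSplit (Pathak & Wainwright, 2020) and Point-SAGA (Defazio, 2016) converge linearly using regularized fits. Each keeps a vector per task. With gradients at freely chosen points, SVRG (Johnson & Zhang, 2013) needs only a constant number of vectors, and Hannah et al. (2018) show that it gains a factor $\log n$ on well-conditioned problems. Our outer loop is a variant of this method. With unlimited memory, proximal access improves on gradient access for smooth finite sums by at most logarithmic factors (Woodworth & Srebro, 2016). Our results show that with limited memory, proximal access of bounded curvature is strictly slower.

**Minimal lifting.** The closest results come from operator splitting. Ryu (2020) proved that a linear resolvent splitting of three monotone operators needs two state vectors. Malitsky & Tam (2023) proved that $n-1$ vectors are necessary and sufficient for $n$ operators when each resolvent is used once per iteration. Morin et al. (2022) extend this to schemes with forward steps. The number $n-1$ is thus known for time-invariant linear schemes whose fixed points encode the solution. These theorems do not bound the speed of general algorithms with less memory. We show that $n-1$ is the threshold for linear convergence of every algorithm, even at condition numbers arbitrarily close to one, and we find the optimal rate below it.

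**Memory lower bounds.** Marsden et al. (2022), Menart et al. (2026) and Yu & Blanchard (2026) prove memory–query trade-offs for one nonsmooth convex function or one convex set. Chen et al. (2022) show that PAC continual learning needs memory linear in the number of tasks. Our instances are smooth and well conditioned, so gradient descent with two vectors solves them at a linear rate. Their difficulty has a different source. We borrow the division of time into windows from Borodin & Cook (1982). Our storage scheme uses coding with side information (Wyner & Ziv, 1976; Körner & Marton, 1979), which Davies et al. (2021) used in lattice form for distributed mean estimation.

## 2. Method

Fix constants $0<\mu<1<L$ and put $\kappa=L/\mu$. Any condition number above one has this form after rescaling. There are $n\ge2$ tasks with losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$. Here $\ell_i$ stands for the loss after adaptation, written $f^i\circ U^i$ by Acar, Zhu & Saligrama. Each $\ell_i$ is an arbitrary $\mu$-strongly convex, $L$-smooth function with $\|\nabla\ell_i(0)\|\le L$. The target is the best meta model in hindsight,

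$$\theta^*=\arg\min F,\qquad F=\frac1n\sum_{i=1}^n\ell_i .$$

We write $\varepsilon=2^{-k}$ for an integer $k$, and $\log$ is to base two.

**Learners.** A learner has a state of at most $mdk$ bits, where $m$ is a real number. It may use the round number and a random seed for free. In round $t$ it chooses a convex regularizer $\mathcal R^t$ with $\alpha$-Lipschitz gradient, where $\alpha\ge1$. It receives the *fit*

$$\arg\min_\theta\ \ell_{i_t}(\theta)+\mathcal R^t(\theta),\tag{1}$$

together with the value and all existing derivatives of $\ell_{i_t}$ at the fit. It then rewrites its state. All these operations may be arbitrary measurable maps.

After $T$ rounds the learner computes an output from its state. On every instance, the output must lie within $\varepsilon$ of $\theta^*$ with probability at least $2/3$. Let $T_{\rm cyc}$ be the least such $T$ when the tasks arrive in the order $1,\dots,n,1,\dots$. Let $T_{\rm free}$ be the least such $T$ when the learner also chooses $i_t$.

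Exact solution of Eq. 1 is the assumption under which MOML is analyzed. The model also includes proximal splitting methods and bounded quadratic penalties built from the Hessian at the fit.

**The Bias Problem.** Write $g^t=\nabla\ell_{i_t}(\theta^{t+1})$. Eqs. 8 and 10 of Acar, Zhu & Saligrama (2021) describe MOML by

$$g^t-g^{t-1}+\alpha(\theta^{t+1}-w^t)=0,\qquad w^{t+1}=\tfrac12\left(w^t+\theta^{t+1}-g^t/\alpha\right).\tag{2}$$

The correction $g^{t-1}$ comes from the preceding task. In general it does not cancel the gradient of the current one.

**A Toy Example.** Let $\ell_i(\theta)=\frac12\|\theta-a_i\|^2$, so that $\theta^*$ is the mean of the $a_i$. The fit of task $i$ equals $\theta^*$ exactly when $\nabla\mathcal R(\theta^*)=a_i-\theta^*$. The instance contains $n$ unknown vectors. One successful fit gives back $\theta^*$, which leaves $n-1$ to remember. Forgetting is cheap here, because any fit reveals $a_i$. Our hard tasks are perturbations of these quadratics that release the digits of $a_i$ slowly.

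**Debiasing at an Anchor.** Fix a point $z$ and a *hint* $u_i$ for $\nabla\ell_i(z)$. We use the regularizer of MOML, with the center frozen and the correction taken from the same task:

$$\theta=\arg\min_x\ \ell_i(x)-\langle u_i,x\rangle+\frac\alpha2\|x-z\|^2,\qquad u_i\leftarrow u_i+\alpha(z-\theta).\tag{3}$$

Each repetition multiplies the error of the hint by at most $L/(L+\alpha)$.

**The Algorithm.** Algorithm 1 obtains its gradients from Eq. 3. It keeps $b$ hints at full precision and the others at $p\le k$ bits per coordinate. For a sample $I$ of tasks with average loss $F_I$, it descends along

$$G(z)=\nabla F_I(z)-\nabla F_I(w)+\nabla F(w).\tag{4}$$

Appendix A.3 specifies the sample, the parameters $h,M=O(\log n)$, and all rounding.

> **Algorithm 1** Anchored Regularized Fitting
>
> **Input:** $k,\alpha,b,p$. Set $w=0$, $j=-\lceil\log\kappa\rceil$ and all $u_i=0$.
>
> **While** $j<k$, run the following stage:
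> 1. Draw $I$, set $z_0=w$, and estimate $\nabla\ell_i(w)$ for all $i$.
> 2. For $l=0,\dots,M-1$, estimate $\nabla\ell_i(z_l)$ for $i\in I$ and set $z_{l+1}=z_l-G(z_l)/L$.
> 3. Estimate $\nabla F(z_M)$. If its norm is at most $\mu2^{-j-h-1}$, set $w=z_M$ and increase $j$ by $h$.
>
> **Output** $w$.
>
> *To estimate gradients,* take the tasks $b$ at a time and repeat Eq. 3. Shorten a hint when its task leaves the batch.

### 2.1. Analysis

The symbols $O,\Omega,\Theta$ hide constants depending only on $\mu$ and $L$. Their starred versions may also depend on $n,m,\alpha$, but never on $k$ or $d$. "Large $k$" means above a threshold depending on these same five parameters.

**Proposition 1** *Suppose that the MOML iterates in Eq. 2 converge to $\theta'$. Then $\nabla\ell_i(\theta')=0$ for every task that occurs infinitely often.*

*Proof.* Eliminating $w^t$ and $w^{t+1}$ from Eq. 2 gives

$$2g^{t+1}-2g^t+g^{t-1}=-2\alpha(\theta^{t+2}-\theta^{t+1}).$$

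The right side tends to zero, and both roots of $2\zeta^2-2\zeta+1$ have modulus $1/\sqrt2$. Hence $g^t\to0$. Pass to the limit along the occurrences of task $i$. ∎

This does not affect the regret bounds of MOML. It shows that exact debiasing needs a different use of the state. Our main theorem determines the best one.

**Theorem 1** *For large $k$ and every $d\ge\log k$, the following hold.*

1. *If $m<1$, no learner succeeds.*
2. *If $1<m<n-1$, then*
$$T_{\rm cyc}=\Theta\!\left(\frac{(n-1-m)^2\,k^2}{m\,\log n\,\log(1+\alpha)}\right).$$
3. *If $m>n-1$, then $T_{\rm cyc}=\Theta^*(k)$.*

The middle regime is empty for two tasks and first appears for three. The upper bounds use only the fits and hold in every dimension.

**Choosing the Order.** The extra factor $k$ remains when the learner never has to wait for a task.

**Theorem 2** *Parts 1 and 3 of Theorem 1 also hold for $T_{\rm free}$. Under the conditions of part 2,*

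$$T_{\rm free}=\Theta\!\left(\frac{(n-1-m)^2\,k^2}{n\,\log n\,\log(1+\alpha)}\right).$$

*For $1<m<n-1$ and every dimension $d\ge1$, we have $T_{\rm free}=\Omega^*(k^2/\log^2k)$.*

A learner that chooses its tasks can imitate independent sampling or random reshuffling. The lower bounds of Theorem 2 therefore apply to those streams too.

**Real-Valued States.** Infinite precision does not help a learner with Lipschitz updates.

**Corollary 1** *Let $1<m<n-1$ and $d\ge\log k$, and let the tasks be cyclic. Consider a learner whose state $x$ consists of at most $md$ real numbers and satisfies $\|x\|\le2^{\sqrt k}$. Suppose that it uses the regularizers $\frac{\alpha_t}2\|\theta\|^2-\langle V_t(x),\theta\rangle$, with prescribed $\alpha_t\in[0,\alpha]$, and updates $x\leftarrow X_t(x,\theta)$ from the fit $\theta$. If all $V_t$ and $X_t$ are $\Lambda$-Lipschitz, then for large $k$ it needs at least $c_1k^2$ rounds, where $c_1>0$ depends only on $\mu,L,n,m,\alpha,\Lambda$.*

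All remaining proofs are in Appendix A.

## 3. Discussion

*Extra state helps most when tasks cannot be recalled.* For $1<m\le n/4$, the number of rounds on a cyclic stream is inversely proportional to $m$. Over the same range, extra state saves only a constant factor for a learner that chooses its tasks.

*A stronger regularizer helps only logarithmically.* The lower bound proof remains valid when $\alpha$ grows with $k$, provided $\log\alpha=o(k)$. With the tuning $\alpha=O(\sqrt T)$ used for MOML, a learner below the threshold still needs order $k^2/\log k$ rounds.

*The form of access matters.* Our lower bounds concern learners that see a task only at its regularized fit. A learner that can evaluate gradients at a point of its choice can accumulate them over a pass and converge linearly with two vectors. An implementation that computes its fits by gradient steps can thus avoid the bound by retaining gradients evaluated at a common anchor.

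## 4. Conclusion

We determined how the size of the state governs the speed of debiasing by regularization. Slightly more than one vector suffices to reach any accuracy, and $n-1$ vectors is the threshold for doing so at a linear rate. We have not settled the dependence on the condition number, the endpoints $m=1$ and $m=n-1$, or the exact rate when $d$ is much smaller than $\log\log(1/\varepsilon)$.

## A. Appendix

We repeatedly use the standard estimate

$$\text{a ball of radius } r \text{ in } \mathbb R^d \text{ has volume at most } (5r/\sqrt d)^d.\tag{5}$$

### A.1. The Hard Tasks

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\|e\|\le1$, the gradient and the Hessian of $x\mapsto\langle e,x\rangle\chi(\|x\|)$ have operator norm at most an absolute constant $C_0$. Set

$$K=\max\left\{2,\frac{C_0}{\min(1-\mu,L-1)}\right\},\qquad \beta=\left\lceil\log(105K)+\frac{4\log k}{d}\right\rceil,$$

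and let $B=2^\beta$ and $N=\lfloor k/\beta\rfloor$.

Let $Q=[0,1/\sqrt d)^d$. For $x\in Q$, let $[x]_j$ be $x$ rounded down to the grid $(B^{-j}/\sqrt d)\mathbb Z^d$. Then $[x]_0=0$, and both $x$ and $[x]_{j+1}$ lie within $B^{-j}$ of $[x]_j$. For $a,c\in Q$ and $0\le j\le N$, define

$$\ell^{\,j}_{a,c}(\theta)=\frac12\|\theta\|^2-\sum_{l=0}^{j}\big\langle[a]_{l+1}-[a]_l,\ \theta-[c]_l\big\rangle\ \chi\!\left(\frac{\|\theta-[c]_l\|}{KB^{-l}}\right).$$

This function depends only on $[a]_{j+1}$ and $[c]_j$.

Let $P_l$ and $D_l$ be the closed balls about $[c]_l$ with radii $KB^{-l}$ and $2KB^{-l}$. Since $1+2K/B<K$, we have $D_{l+1}\subset P_l$. The $l$-th summand is affine on $P_l$ and vanishes outside $D_l$. Its gradient has norm at most $C_0B^{-l}$, and its Hessian has norm at most $C_0/K$.

The shells $D_l\setminus P_l$ are disjoint. The Hessian of $\ell^{\,j}_{a,c}$ is therefore within $C_0/K<1$ of the identity, and its eigenvalues lie in $[\mu,L]$. The gradient at $0$ has norm at most $1+2C_0/B\le L$. Hence these functions are admissible tasks.

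**The instance.** Draw $a_1,\dots,a_n$ independently and uniformly from $Q$. Set

$$c=\frac1n\sum_i a_i,\qquad \ell_i=\ell^{\,N}_{a_i,c}.$$

The *depth* of a point is the largest $j\in\{1,\dots,N\}$ for which it lies in $D_j$, or $0$ if there is none.

On $P_N$ we have $\nabla\ell_i(\theta)=\theta-[a_i]_{N+1}$. The mean of the $[a_i]_{N+1}$ is within $2B^{-N}$ of $[c]_N$, so it lies in $P_N$ and equals $\theta^*$. Since $\varepsilon\le B^{-N}$, every successful output has depth $N$.

**Lemma 1** *Let $a,c\in Q$, and let $\theta$ be the fit of $\ell^{\,N}_{a,c}$ under $\mathcal R$.*

*(a) The fit $\theta$ has depth at most $j$ if and only if the fit of $\ell^{\,j}_{a,c}$ does. In that case both functions give the learner the same answer.*

*(b) If $\theta$ has depth at least $j\ge1$, then*

$$\|a-c-\nabla\mathcal R(c)\|\le7K(1+\alpha)B^{-j}\qquad\text{and}\qquad\|\tilde\theta-c\|\le7KB^{-j},$$

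*where $\tilde\theta$ minimizes $\frac12\|\cdot-a\|^2+\mathcal R$.*

*Proof.* (a) The points of depth at most $j$ form an open set on which the two functions agree. A minimizer of either regularized objective in this set is stationary for both, and so minimizes both.

(b) We have $\|\theta-c\|\le3KB^{-j}$. The map $x\mapsto\nabla\ell^{\,N}_{a,c}(x)-x$ is $1$-Lipschitz and equals $-[a]_{N+1}$ at $c$. Since $\nabla\ell^{\,N}_{a,c}(\theta)=-\nabla\mathcal R(\theta)$, it follows that

$$\|\theta-a+\nabla\mathcal R(\theta)\|\le4KB^{-j}.$$

Replacing $\theta$ by $c$ changes the left side by at most $3K(1+\alpha)B^{-j}$, which gives the first claim. Strong convexity gives $\|\theta-\tilde\theta\|\le4KB^{-j}$, and hence the second. ∎

### A.2. Proof of the Lower Bounds

If $m<1$, let every task be $\frac12\|\theta-a\|^2$, with one $a$ uniform on $Q$. For each seed there are at most $2^{mdk}$ outputs. By Eq. 5, the success probability is at most $2^{mdk}(5\varepsilon)^d<2/3$ for large $k$. This proves part 1.

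Now let $m>1$. We may assume $T\le n^2k^2$, since otherwise all the claimed bounds hold. Fix a seed for which the learner succeeds with probability at least $2/3$ on the random instance.

For a finite sequence of fits, let $q_i$ be the number of fits of task $i$. Let $J_i$ be their largest depth, with $J_i=0$ if there are none. Define

$$\Phi=\sum_{i=1}^n(\beta J_i-\gamma q_i)_+,\qquad\gamma=2\beta+\log\big(35K(1+\alpha)\big).$$

Informally, $\Phi$ counts the digits that the learner used without relearning them.

**Lemma 2** *Fix $c\in Q$, and draw $a_1,\dots,a_n$ independently and uniformly from $Q$. Every deterministic strategy making a fixed number of fits of the tasks $\ell^{\,N}_{a_i,c}$ satisfies $\mathbb E\,2^{d\Phi}\le2^n$.*

*Proof.* We expose digits only when needed, so that exactly $[a_i]_{J_i+1}$ is known between fits. Initially we expose every $[a_i]_1$.

Suppose that the next fit is of task $i$, whose current record is $J$. For $j=J,J+1,\dots$, expose $[a_i]_{j+1}$ and test whether the fit has depth at most $j$. Stop at the first success. By Lemma 1(a), the exposed digits decide each test and determine the answer. The final $j$ is the new record $J'$. Thus, given the exposed digits, the $a_i$ remain independent and uniform on their grid cells.

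Before the fit, the vector $c+\nabla\mathcal R(c)$ is known, and $a_i$ is uniform on a cube of side $B^{-J-1}/\sqrt d$. Lemma 1(b) and Eq. 5 give the conditional bound

$$\Pr(J'=j)\le\big(35K(1+\alpha)B^{J+1-j}\big)^d$$

for $j>J$. It holds trivially for $j=J$. Since $N+1\le k^4\le B^d$, we obtain, still conditionally,

$$\mathbb E\,2^{d\beta(J'-J)}\le(N+1)\big(35K(1+\alpha)B\big)^d\le2^{d\gamma}.$$

For each fixed set $A$ of tasks, $2^{d\sum_{i\in A}(\beta J_i-\gamma q_i)}$ is therefore a supermartingale starting at $1$. The quantity $2^{d\Phi}$ is the maximum of these $2^n$ variables, and so is at most their sum. ∎

We return to the instance with $c=\frac1n\sum a_i$. A *window* is an interval of rounds. Its value of $\Phi$ is computed from its own fits only.

**Lemma 3** *With probability at least $1-2^nT^22^{-d\sqrt k}$, every window satisfies*

$$\Phi\le(m+1)k+\sqrt k.\tag{6}$$

*Proof.* The tasks and the depths depend on $c$ only through $[c]_N$, which has $B^{dN}\le2^{dk}$ possible values. Fix a window, a state and one such value $c'$. Run the learner through the window from that state, on the tasks $\ell^{\,N}_{a_i,c'}$. We do not condition on the actual state or the actual $c$, so Lemma 2 applies.

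By Markov's inequality, this run violates Eq. 6 with probability at most $2^n2^{-d((m+1)k+\sqrt k)}$. There are at most $T^22^{(m+1)dk}$ such runs, and every window of the actual execution is one of them. A union bound finishes the proof. ∎

The next lemma holds for any amount of memory. It says that progress requires deep fits of every task. Regard the output as a round $T+1$ that belongs to no task. Let $\tau_j$ be the first round whose point has depth at least $j$, and put $H=1+\lceil(\log n)/\beta\rceil$.

**Lemma 4** *With probability at least $1-(T+1)nNk^{-4}$, the following holds for all $1\le j\le N-H$. If $\tau_{j+H}$ is finite, then every task has a fit of depth at least $j$ in a round no later than $\tau_{j+H}$.*

*Proof.* Fix $t,i,j$. Consider the event that $\tau_{j+H}=t$ and task $i$ has no fit of depth at least $j$ up to and including round $t$. On this event, round $t$ does not belong to task $i$.

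Condition on $[a_i]_j$ and on every $a_{i'}$ with $i'\ne i$. Then $c$ is uniform on a cube of side $B^{-j}/(n\sqrt d)$. Since $B^{H-1}\ge n$, the number of possible values of $[c]_{j+H-1}$ is at most

$$(B^{H-1}/n+2)^d\le(3B^{H-1}/n)^d.$$

On the event, Lemma 1(a) shows that before round $t$ task $i$ answers as $\ell^{\,j-1}_{a_i,c}$, and every other task $i'$ answers as $\ell^{\,j+H-1}_{a_{i'},c}$. Each candidate value of $[c]_{j+H-1}$ therefore determines a simulated history.

This history determines the task and the regularizer of round $t$, and hence the point $\tilde\theta$ of Lemma 1(b). If $t=T+1$, take $\tilde\theta$ to be the output. On the event, the true candidate satisfies $\|\tilde\theta-c\|\le7KB^{-j-H}$. By Eq. 5 and a union bound over the candidates, the event has probability at most

$$(3B^{H-1}/n)^d\,(35KnB^{-H})^d=(105K/B)^d\le k^{-4}.$$

Sum over $t,i,j$. ∎

**Completing the lower bounds.** For large $k$, the failure probabilities in Lemmas 3 and 4 sum to less than $1/3$. Fix an instance on which both conclusions hold and the learner succeeds. Then $\tau_N\le T+1$.

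For the positive levels $j=N-H,N-2H,\dots$, let $W_j$ be the window from $\tau_j$ to $\min(\tau_{j+H},T)$. By Lemma 4, $W_j$ contains a fit of depth at least $j$ of every task. Telescoping gives

$$T\ge\sum_j(|W_j|-1).\tag{7}$$

Each window has at least $n$ rounds. For $d\ge\log k$, this already gives $T=\Omega^*(k)$, as required in part 3.

Now suppose $\Gamma=n-1-m>0$. Keep only the levels with $\beta j\ge(1-\frac{\Gamma}{4n})k$. For large $k$ there are at least $\Gamma k/(5n\beta H)$ of them.

*Free order.* Applying Eq. 6 to $W_j$ gives

$$\gamma|W_j|\ge n\beta j-\Phi\ge\tfrac34\Gamma k-\sqrt k.\tag{8}$$

Thus $|W_j|-1\ge\Gamma k/(2\gamma)$ for large $k$. By Eq. 7,

$$T\ge\frac{\Gamma^2k^2}{10\,n\,\beta H\gamma}.\tag{9}$$

*Cyclic order.* Put $q=\lfloor\Gamma k/(4n\gamma)\rfloor$, which is at least $\Gamma k/(5n\gamma)$ for large $k$. Cut $W_j$ into blocks of $nq$ rounds, the last possibly shorter. Each task occurs at most $q$ times in a block. A task that reaches depth $j$ in the block therefore contributes at least $(1-\frac\Gamma{2n})k\ge k/2$ to the block's value of $\Phi$.

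By Eq. 6, at most $2(m+1)+2/\sqrt k\le5m$ tasks reach depth $j$ in one block. Moreover, not all $n$ tasks do, since that would give $\Phi\ge(m+1+\Gamma/2)k$. So $W_j$ has at least $\max\{2,n/(5m)\}$ blocks, and at least $n/(10m)$ of them precede the last one. Hence $|W_j|-1\ge n^2q/(10m)$, and Eq. 7 gives

$$T\ge\frac{\Gamma^2k^2}{250\,m\,\beta H\gamma}.\tag{10}$$

If $d\ge\log k$, then $\beta=O(1)$, $\beta H=O(\log n)$ and $\gamma=O(\log(1+\alpha))$. In every dimension, $\beta H$ and $\gamma$ are $O^*(\log k)$. Eqs. 9 and 10 now give the remaining lower bounds of Theorems 1 and 2. ∎

**Proof of Corollary 1.** Only Lemma 3 used the bound on the number of bits. A fit is $(1/\mu)$-Lipschitz in the linear term of its regularizer. There is therefore a constant $\Lambda_1=\Lambda_1(\Lambda,\mu)\ge2$ such that changing the state at the start of a window $W$ by at most $\varepsilon\Lambda_1^{-|W|}$ moves each fit in $W$ by at most $\varepsilon$. Since $D_j\subset P_{j-1}$, this lowers each depth by at most one, and lowers $\Phi$ by at most $n\beta$.

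The ball of states has a net of this radius with at most $(3\cdot2^{k+\sqrt k}\Lambda_1^{|W|})^{md}$ points. Take the union bound of Lemma 3 over this net. It gives

$$\Phi\le(m+1)k+m|W|\log\Lambda_1+O^*(\sqrt k).$$

Eq. 8 then holds with $\gamma+m\log\Lambda_1$ in place of $\gamma$ and $O^*(\sqrt k)$ in place of $\sqrt k$. Summing over the levels proves the claim. ∎

### A.3. Proof of the Upper Bounds

Let $\rho=L/(L+\alpha)$. Concavity of the logarithm gives $\log(1/\rho)\ge\log(1+\alpha)/L$. Let $\mathcal L(\delta)=(\delta/\sqrt d)\mathbb Z^d$. Rounding to $\mathcal L(\delta)$ moves a vector by at most $\delta$.

**Lemma 5** *Let $\theta$ be the fit of a task $\ell$ under $\frac\alpha2\|\cdot\|^2-\langle v,\cdot\rangle$, so that $\nabla\ell(\theta)=v-\alpha\theta$. For any $z$, put $e=v-\alpha z-\nabla\ell(z)$. Then*

$$\|\theta-z\|\le\|e\|/\alpha\qquad\text{and}\qquad\|\nabla\ell(\theta)-\nabla\ell(z)\|\le\rho\|e\|.$$

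*Proof.* With $g=\nabla\ell(\theta)-\nabla\ell(z)$, we have $e=\alpha(\theta-z)+g$. Monotonicity gives $\langle e,\theta-z\rangle\ge\alpha\|\theta-z\|^2$. Cocoercivity gives $\langle e,g\rangle\ge(1+\alpha/L)\|g\|^2$. Apply Cauchy–Schwarz to both. ∎

**Lemma 6** *For $r\ge\delta$ there is an additive map from $\mathcal L(\delta)$ to a group of order at most $(32r/\delta)^d$ that is injective on every ball of radius $r$.*

*Proof.* Rescale the lattice to $\mathbb Z^d$ and put $\lambda=r/\delta$. By Eq. 5, applied to the surrounding unit cubes, at most $(13\lambda)^d$ integer points have norm at most $2\lambda\sqrt d$. Choose a prime $\Pi$ with $\lceil13\lambda\rceil^d<\Pi\le2\lceil13\lambda\rceil^d$.

Each nonzero point among these is nonzero modulo $\Pi$, because $\Pi>2\lambda\sqrt d$. A uniformly random linear form modulo $\Pi$ vanishes on it with probability $1/\Pi$. Some form therefore vanishes on none of them, and this form is the required map. ∎

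We call the image of a vector its *checksum*. It takes $d\log(r/\delta)+O(d)$ bits. Together with any point within distance $r$, it determines the vector.

**Parameters.** Let $1\le b\le n-1$ and $0\le p\le k$ be integers.

- If $n\ge(16\kappa^2)^8$, let $I$ consist of $s=\lceil\sqrt n\rceil$ independent uniform indices, and put $h=\lfloor(\log n)/8\rfloor$.
- Otherwise, let $I$ consist of all $s=n$ tasks, and put $h=1$.

In both cases $h=\Theta(\log n)$. Put $M=\lceil\kappa\ln(16\kappa^22^h)\rceil$. Fix a power of two $\eta$, depending only on $\mu,L,n,\alpha$, such that

$$\rho(1+\eta)+\eta\le\sqrt\rho\qquad\text{and}\qquad\eta\le\mu2^{-h}/(112\kappa^2).$$

**Step 1: one stage.** At level $j$, put $r=2^{-j}$ and $\delta=\eta r$. We maintain $w\in\mathcal L(\delta)$ and $\|w-\theta^*\|\le r$. This holds initially because $\|\theta^*\|\le\kappa$. Step 2 supplies gradient estimates in $\mathcal L(\delta)$ with error at most $2\delta$. Each $z_l$ is rounded to $\mathcal L(\delta)$.

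The field $G$ in Eq. 4 is the gradient of a $\mu$-strongly convex, $L$-smooth function. Its zero $z^\circ$ satisfies $\|z^\circ-w\|\le\|\nabla F(w)\|/\mu\le\kappa r$. Each computed step differs from an exact gradient step by at most $7\delta$, so

$$\|z_l-z^\circ\|\le(1-1/\kappa)^l\kappa r+7\kappa\delta.$$

For every choice of $I$, all $z_l$ are thus within $O(r)$ of $\theta^*$. The estimates of $G(z_l)$ and $\nabla F(z_M)$ have norm $O(r)$. Also $\|z_M-z^\circ\|\le r2^{-h}/(8\kappa)$.

If $I$ is random, then $G(\theta^*)$ is an average of $s$ independent centered vectors, each with second moment at most $L^2r^2$. With probability at least $3/4$,

$$\|z^\circ-\theta^*\|\le2\kappa r/\sqrt s\le r2^{-h}/(8\kappa).$$

If $I$ consists of all tasks, then $z^\circ=\theta^*$. In either case, with probability at least $3/4$ we have $\|\nabla F(z_M)\|\le\mu r2^{-h}/4$, and the test accepts.

Conversely, whenever the test accepts, $\|\nabla F(z_M)\|\le\mu r2^{-h}$. Then $\|z_M-\theta^*\|\le r2^{-h}$. The lattices of successive levels are nested, so the invariant always holds.

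**Step 2: gradient estimates.** Put $\bar r=\max(r,2^{-p})$. A *batch* consists of a point $z$ and at most $b$ distinct tasks. Every task outside the current batch has a hint satisfying

$$u_i\in\mathcal L(\bar r),\qquad\|u_i-\nabla\ell_i(\theta^*)\|=O(2^h\bar r).\tag{11}$$

This holds initially for $u_i=0$.

Call a batch *warm* if it has the same tasks as the preceding batch of the same stage. A warm batch takes the preceding estimates as its hints. All other batches are *cold* and start from Eq. 11. We therefore begin with a known bound $\Delta\ge\|u_i-\nabla\ell_i(z)\|$. It is $O(r)$ for a warm batch and $O^*(\bar r)$ for a cold one, and we take it to exceed $\delta$.

A *sweep* visits each task of the batch once and performs Eq. 3 with rounding:

1. Round $\alpha z+u_i$ to a vector $v\in\mathcal L(\eta\Delta)$.
2. Obtain the fit $\theta$ of Lemma 5.
3. Replace $u_i$ by $v-\alpha\theta$, rounded to $\mathcal L(\eta\Delta)$.

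The new error is at most $\rho(1+\eta)\Delta+\eta\Delta\le\sqrt\rho\,\Delta$. After the sweep, multiply $\Delta$ by $\sqrt\rho$. Once $\Delta\le\delta$, round the hints to $\mathcal L(\delta)$. These are the required estimates.

A warm batch takes $O^*(1)$ sweeps. The number of sweeps in a cold batch is

$$O^*(1)+O\!\left(\frac{(j-p)_+}{\log(1+\alpha)}\right).\tag{12}$$

Unless a warm batch follows, round the finished hints to $\mathcal L(\bar r)$. They are then within $O(\bar r)$ of $\nabla\ell_i(\theta^*)$. Every task is refreshed in every stage, and $\bar r$ falls by a factor of at most $2^h$ between stages. This preserves Eq. 11.

Each stage has $O(n/b)$ cold batches. The two full gradients use $2\lceil n/b\rceil$ batches. If $s>b$, the inner loop uses at most $2Ms/b=O(n/b)$ batches. If $s\le b$, all its batches after the first are warm.

**Step 3: storage.** In rounds that it does not need, the learner leaves its state unchanged. After each round that it uses, it computes ahead to its next visit. It then knows the task $i$, the point $z$, the bound $\Delta$ and the vector $v$ of that visit. It stores the following items, listed in the order in which they will be decoded. All vectors involved have norm $O^*(1)$, and we apply Lemma 6 to each.

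1. *The vector $v$.* It is decoded from the point $0$ and takes $d\log(1/\Delta)+O^*(d)$ bits. It is the only vector needed before the fit arrives.
2. *The point $z$.* By Lemma 5, the coming fit lies within $2\Delta$ of $z$. A checksum of $d\log(\Delta/\delta)+O(d)$ bits therefore suffices. Since $j<k$, items 1 and 2 together take at most $dk+O^*(d)$ bits.
3. *The hint $u_i$ and the anchor $w$.* They are decoded from $v-\alpha z$ and from $z$, respectively. Each takes $O^*(d)$ bits.
4. *The other hints of the batch.* Each takes at most $dk+O^*(d)$ bits.
5. *All but one of the hints outside the batch.* Each takes at most $dp+O^*(d)$ bits.
6. *The remaining hint.* It exists because $b\le n-1$. Every hint is within $O^*(\bar r)$ of the corresponding gradient at $\theta^*$, and these gradients sum to zero. The remaining hint lies in $\mathcal L(\bar r)$, so it is decoded from the negative sum of the others using $O^*(d)$ bits.
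7. *Running sums.* After multiplication by $ns$, each estimate of $G(z_l)$ or $\nabla F(z_M)$ is an integer combination of vectors in $\mathcal L(\delta)$ and has norm $O^*(r)$. The learner keeps only additive checksums of the partial sums, one for the terms at $w$ and one for the terms at the current point. It decodes a combination from $0$ when all its terms are present. This takes $O^*(d)$ bits.

The sample $I$, the level and the counters are stored directly in $O^*(\log k)$ bits. They determine all the lattices and radii above. Since $p\le k$, the total number of bits is at most

$$d\big(bk+(n-1-b)p\big)+O^*(d+\log k).\tag{13}$$

On termination the learner keeps only $w$, which takes $dk+O^*(d)$ bits.

**Step 4: counting rounds.** Each level is attempted at most $4/3$ times in expectation. There are $O(k)$ levels, and at most $(k-p)/h+1$ of them exceed $p$. By Eq. 12, the expected number of sweeps is

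$$O^*(k)+O\!\left(\frac nb\cdot\frac{(k-p)^2}{\log n\,\log(1+\alpha)}\right).\tag{14}$$

A sweep takes one pass of $n$ rounds in cyclic order, and at most $b$ rounds in free order. By Markov's inequality, stopping after three times the resulting bound on the expected number of rounds gives success probability at least $2/3$.

If $m>n-1$, take $b=1$ and $p=k$. Eq. 13 is below $mdk$ for large $k$, and the number of rounds is $O^*(k)$.

If $1<m<n-1$, recall that $\Gamma=n-1-m$, and take

$$b=\lceil m/2\rceil,\qquad k-p=\min\{k,\lceil8\Gamma k/n\rceil\}.$$

Here $n\ge3$, $b<m$ and $n-1-b\ge\lfloor(n-1)/2\rfloor\ge n/4$. Consequently

$$bk+(n-1-b)p=(n-1)k-(n-1-b)(k-p)\le\max\{b,\ m-\Gamma\}\,k.$$

The coefficient on the right is strictly less than $m$, so the state fits in $mdk$ bits for large $k$. Substituting into Eq. 14 gives, for large $k$,

$$T_{\rm cyc}=O\!\left(\frac{\Gamma^2k^2}{m\log n\,\log(1+\alpha)}\right),\qquad T_{\rm free}=O\!\left(\frac{\Gamma^2k^2}{n\log n\,\log(1+\alpha)}\right).$$

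These match Eqs. 10 and 9, and complete the proofs of Theorems 1 and 2. ∎
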